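\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{When the Replacement Is the Same Agent: Optimal Reputation Design under Hidden Ownership and Binary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A market that dismisses an anonymous agent cannot tell whether the replacement has the same owner. We ask how much business such a market can entrust without making misconduct profitable. One job arrives per period, the fee is fixed, and feedback is public, noisy and unforged. A given operator owns each fresh identity independently, with probability at most $\sigma$. The market may commit to any rule that chooses the identity and the volume of each job from the public record.

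Let $\mu$ be the fraction of the honest margin that exceeds the least cost of deterrence. For any finite feedback system with full support, trade is possible if and only if $\mu\ge0$, and all demand can be served if and only if $\mu\ge\sigma$. In between, the best score attached to replaceable identities serves the fraction $\mu/\sigma$ of discounted demand. For binary feedback we solve the unrestricted problem at every discount factor. Its value in this range is $(1+K\mu)/(1+K\sigma)$, with $K$ explicit. An optimal rule raises volume over a probation period, possibly empty, and pauses the market only when a mature identity fails. For fixed discounting and noise, it loses $O(\sigma\log(1/\sigma))$ of demand as $\sigma\to0$, whereas scores attached to identities can lose all of it.

We apply the results to staking. We also show that the binary solution is stable under approximate incentives, and that it holds with $\sigma=1/N^2$ when $N$ operators compete for every vacancy by buying identities.
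\end{abstract}

\section{Introduction}

A reputation disciplines its holder by putting future business at risk. When an agent loses that business, the market normally gives it to someone else. The agent is punished, and clients are still served.

In a market of autonomous agents, this transfer may punish nobody. One operator can run many identities, and the business taken from one of them may go to another. The market can close this route by withholding business from everyone. But feedback is noisy, so honest agents also trigger punishments, and the business withheld is lost.

\citet{gatta} study an agent whose reputation determines both its fee income and the amount it can steal, and which can restart under a new name. They ask when reputation alone is enough to discipline it. Their analysis fixes a deterministic scoring rule and a demand function, and follows one identity at a time. They leave multiple identities, stochastic feedback and the choice of the aggregation rule to later work. We include all three, because only then can a failure of reputation be told apart from a badly chosen score. Our question is:

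\begin{quote}
\emph{Over all reputation systems, how much business can be safely entrusted when the owner of a dismissed identity may also own its replacement? Which system achieves that amount?}
\end{quote}

We keep the instruments of \citet{gatta}: the entrusted volume, a fixed fee and a proportional stake. There is one job per period, and a protocol commits to how jobs are assigned on the basis of public feedback. Two numbers govern the answer. The first, $\sigma$, is the largest share of fresh identities held by one operator. The second, $\mu$, is the fraction of the honest margin left after the least cost of deterrence. The table gives the largest fraction of discounted demand that can be served safely.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\mu<0$ & $0\le\mu<\sigma$ & $\mu\ge\sigma$\\
\midrule
Scores attached to replaceable identities & $0$ & $\mu/\sigma$ & $1$\\
All protocols & $0$ & $(1+K\mu)/(1+K\sigma)$ & $1$\\
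\bottomrule
\end{tabular}
\end{center}

The entry containing $K$ is our main result (Theorem~\ref{thm:main}). It is exact for binary feedback and is a lower bound for richer feedback. The other five entries are exact for all finite feedback with full support and any finite list of profitable deviations (Theorem~\ref{thm:thresholds}).

Under binary feedback, the optimal protocol dismisses an identity at its first complaint. A young identity receives reduced but rising volume and is replaced at once if it fails. A mature identity receives full volume, and its failure pauses the whole market. Apart from ties and the case $\sigma=1$, every optimal protocol has the same expected volumes and the same treatment of the first complaint. How a newcomer is treated must therefore depend on how its predecessor left, which is information that its own score does not contain.

Section~\ref{sec:ownership} discusses hidden ownership and Section~\ref{sec:model} sets up the model. Section~\ref{sec:discipline} derives the two thresholds, and Section~\ref{sec:optimal} solves the range between them. Section~\ref{sec:enforcement} treats stakes, approximate incentives and purchased identities. Notation is collected in Appendix~\ref{app:symbols} and proofs in Appendix~\ref{app:proofs}.

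\subsection{Related Literature}

The two extreme values of $\sigma$ are understood. If a dismissed agent never returns, a large enough rent makes dismissal an effective threat \citep{klein}. Our condition $\mu\ge0$ is of the same kind as the full-effort condition of \citet{kartik}; see also \citet{acharya}. If $\sigma=1$, the market faces one long-lived seller, and our formula reduces to the bound of \citet{fl}, which \citet{dellarocas} applied to feedback systems. That the prospect of being rehired weakens dismissal is due to \citet{ss} and \citet{ferejohn}, and the sufficiency of $\mu\ge\sigma$ follows their logic. Our contributions are the converse over all protocols and the exact optimum when the condition fails.

\citet{fr} show that, in a random matching game with free names, making newcomers pay dues is nearly optimal. \citet{dellarocas} also studies name changes and starts newcomers with a bad record. In our model the market chooses when to admit a newcomer. Dues are then optimal among identity-based systems, but can be far from optimal overall.

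The parts of our protocol have precedents. Gradual trust appears in \citet{kranton}, \citet{ghosh} and \citet{watson}, market-wide punishment in \citet{green}, and adaptive treatment of strangers in \citet{feldman}. We use the continuation-value method of \citet{aps}. \citet{li} and \citet{andrews} allocate future business among suppliers who are known to be distinct.

For agent markets, \citet{choly} give an identity price that suffices against identities that never succeed, and support it with probation. They note that their result does not cover an identity that earns a record and then defects. \citet{yang} design a penalty rule for noisy complaints. We know of no earlier solution of the design problem for $0<\sigma<1$.

\section{Reputation and Hidden Ownership}\label{sec:ownership}

An \emph{identity} is a public name, such as an \texttt{ERC-8004} registration. An \emph{operator} controls identities and collects their income. The market observes only identities.

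When the market needs a new provider, it draws one from a pool of applicants. An operator's share of the pool may be limited by a scarce input, such as attested hardware. The input cannot be traced across names, so a dismissal leaves the share intact. We write $\sigma$ for a bound on this share. If nothing limits it, then $\sigma=1$. Identities are otherwise free, except in Section~\ref{sec:contest}, where operators buy as many as they like.

\section{Model Environment}\label{sec:model}

\subsection{Protocols and Ownership}

Time is $t=0,1,\dots$, and the discount factor is $\beta\in(0,1)$. Put $r=(1-\beta)/\beta$. In each period a \emph{protocol} names an identity $i_t$, either old or fresh, and entrusts it with a volume $v_t\in[0,1]$. It may also make a public announcement. These choices may be random and may depend on the whole public history. To avoid null sets, each random choice has countable support. An idle period is one with $v_t=0$. The \emph{throughput} of a protocol is
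\[
X=(1-\beta)\,\E\sum_{t\ge0}\beta^t v_t ,
\]
computed under honest behavior.

\begin{assumption}[Ownership]\label{ass:own}
An operator of share $s$ owns each identity independently with probability $s$. It learns whether it owns an identity when that identity is first named. All shares are at most $\sigma\in(0,1]$.
\end{assumption}

\subsection{Feedback and Payoffs}

The owner of $i_t$ privately chooses an action $b\in\{0,\dots,m\}$, where $m\ge1$, and earns $(\varphi+g_b)v_t$. Action $0$ is honest service, with margin $\varphi>0$ and $g_0=0$. Every other action, such as theft or low effort, has a gain $g_b>0$. Public feedback $y$ is then drawn from a distribution $p_b$ on a finite set $Y$. We write $\E_b$ for expectation under $p_b$. A vector $z\in\mathbb{R}_+^Y$ is a \emph{deterrent} if
\[
\E_b z-\E_0 z\ge g_b\qquad\text{for all }b .
\]

\begin{assumption}[Feedback]\label{ass:feedback}
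The distribution $p_0$ has full support, and a deterrent exists.
\end{assumption}

Both assumptions hold throughout. If no deterrent exists, no continuation payoffs can make a job of positive volume honest, so that case is of no interest.

\subsection{Safety}

A protocol is \emph{safe} if, for every $s\in(0,\sigma]$, always serving honestly maximizes the expected discounted income of an operator of share $s$ when everyone else is honest. Honesty is then an equilibrium however the pool is divided, subject to the bound $\sigma$. Let $X^*$ be the supremum of throughput over safe protocols.

A protocol is \emph{identity-based} if it employs one identity at a time, never recalls a dismissed one, and restarts from its initial state with each fresh identity. In such a protocol we also let the owner discard the current identity at the end of any period, which triggers the same restart. Safety then includes the requirement that discarding never pays. This is the reset architecture of \citet{gatta}, with an arbitrary score and an arbitrary volume function.

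\section{Dynamic Incentives and Reputational Discipline}\label{sec:discipline}

\subsection{Continuation Values}

A \emph{node} $n$ is a public history of positive probability that ends with some period's assignment, before the action is taken. Let $S$ be a set of identities named so far. Give weight $\chi(i)=1$ to identities in $S$, weight $0$ to the other named identities, and weight $s$ to identities not yet named. For a node of period $t$, define
\[
V(n)=(1-\beta)\,\E\Big[\sum_{j\ge t}\beta^{j-t}v_j\,\Big|\,n\Big],\qquad
U^{S,s}(n)=(1-\beta)\,\E\Big[\sum_{j\ge t}\beta^{j-t}\chi(i_j)v_j\,\Big|\,n\Big].
\]
Let $V_y(n)$ and $U^{S,s}_y(n)$ be the same quantities counted from period $t+1$, given feedback $y$ and with the same weights.

\begin{lemma}[Incentive constraints]\label{lem:ic}
A protocol is safe if and only if, at every node with assignment $(i,v)$,
\begin{equation}\label{eq:ic}
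\sum_y\big(p_0(y)-p_b(y)\big)\,U_y^{S,s}\ \ge\ r\,v\,g_b/\varphi
\qquad\text{for all }b,\ S\ni i,\ s\in(0,\sigma].
\end{equation}
\end{lemma}

Our upper bounds need only the operator of share $\sigma$ that owns every identity named so far. We write $U$ and $U_y$ for its values. If $n'$ is the next node, then
\begin{equation}\label{eq:basic}
V_y(n)=\E[V(n')\mid n,y],\qquad \sigma V_y(n)\le U_y(n)\le \E[U(n')\mid n,y].
\end{equation}
The first inequality holds because every weight is at least $\sigma$. The second holds because naming an identity raises its weight from $\sigma$ to $1$.

\subsection{The Two Thresholds}

Define the \emph{price of deterrence} $P$ and the \emph{spare margin} $\mu$ by
\begin{equation}\label{eq:price}
P=\min_{z\text{ deterrent}}\Big\{\E_0z+r\max_y z(y)\Big\},\qquad \mu=1-P/\varphi .
\end{equation}
The first term of $P$ is the penalty that an honest agent bears on average. The second is the interest on the reputational capital needed to cover the largest penalty. The minimum is attained, and $\mu<1$.

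\begin{lemma}[Drift of the best record]\label{lem:drift}
At every node of a safe protocol,
\begin{equation}\label{eq:drift}
\max_yU_y\ \ge\ U+(1-\beta)\big(\min_yU_y-\mu v\big).
\end{equation}
\end{lemma}

If the worst feedback leaves the operator with more than $\mu v$, then the best feedback must raise its value. Values are bounded, so this cannot go on at a steady rate.

\begin{thm}[Thresholds]\label{thm:thresholds}
Under Assumptions~\ref{ass:own} and~\ref{ass:feedback}:
\begin{enumerate}[label=(\roman*)]
\item $X^*>0$ if and only if $\mu\ge0$.
\item $X^*=1$ if and only if $\mu\ge\sigma$, and the value $1$ is then attained.
\item The largest throughput of a safe identity-based protocol is $\min\{1,\mu^+/\sigma\}$, where $\mu^+=\max\{\mu,0\}$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:discipline} proves the two lemmas and the theorem.

\begin{remark}
Full service requires $\varphi\ge P/(1-\sigma)$. Hidden ownership thus multiplies the required margin by the same factor for every feedback system and every discount factor.
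\end{remark}

\section{The Optimal Protocol}\label{sec:optimal}

Throughout this section, $0\le\mu<\sigma$.

\subsection{Flags}

Fix a minimizer $z$ in \eqref{eq:price} and let $h=\max_y z(y)$. After feedback $y$, the protocol can publicly \emph{flag} the identity with probability $z(y)/h$. Put
\[
\varepsilon=\E_0z/h\in(0,1),\qquad \delta=\beta(1-\varepsilon),\qquad \tau=rh/\varphi,\qquad u=\mu+\tau>0 .
\]
Since $P=h(\varepsilon+r)$,
\begin{equation}\label{eq:constants}
1-\mu=\frac{(1-\delta)\tau}{1-\beta},\qquad 1-u=\frac{\beta\varepsilon\tau}{1-\beta}.
\end{equation}
Honest service is flagged with probability $\varepsilon$, and action $b$ raises this probability by at least $g_b/h$. Write $B$ for a flag and $G$ for its absence. If a protocol reacts only to flags, then \eqref{eq:ic} follows from
\begin{equation}\label{eq:icflag}
U^{S,s}_G-U^{S,s}_B\ge\tau v .
\end{equation}

Feedback is \emph{binary} if $|Y|=2$. Because a deterrent exists, all deviations then make the same signal more likely. We call that signal a complaint. The minimizer $z$ vanishes on the other signal, and $h=\max_{b\ge1}g_b/(p_b(B)-p_0(B))$. Hence flags are exactly complaints, $\varepsilon$ is the rate of false complaints, and \eqref{eq:icflag} is equivalent to \eqref{eq:ic}.

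\subsection{The Ladder}

Define
\begin{align}
c_1&=\frac1\tau, & c_{j+1}&=c_j+\frac{(1-\beta)(1+\mu c_j)}{\tau},\label{eq:c}\\
K_0&=\frac{\beta\varepsilon}{(1-\beta)\sigma}, & K_j&=\delta K_{j-1}+(1-\delta)c_j .\label{eq:K}
\end{align}
As $c_j\to\infty$, the minimum $K=\min_{j\ge0}K_j$ exists. Let $T$ be the smallest minimizer, and put
\[
\hat X=\frac{1+K\mu}{1+K\sigma},\qquad D=\sigma\hat X-\mu=\frac{\sigma-\mu}{1+K\sigma}>0 .
\]
Then $1-\hat X=KD$. The \emph{ladder} starts with a fresh identity of age $0$ and applies three rules.
\begin{enumerate}
\item An identity of age $t$ receives volume $\hat v_t=1-Dc_{T-t}$ if $t<T$, and $\hat v_t=1$ if $t\ge T$. It serves until its first flag and is then dismissed for good.
\item If it is flagged at an age $t<T$, a fresh identity starts in the next period.
\item If it is flagged at an age $t\ge T$, the market is idle for a geometric number $J$ of periods, with $\E\beta^J=\mu/(\sigma\hat X)$. A fresh identity then starts.
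\end{enumerate}
If $\mu=0$, the pause is permanent. If $T\ge1$, then $K_T<K_{T-1}$ gives $c_T<K$, so that $\hat X<\hat v_0<\dots<\hat v_T=1$.

\begin{thm}[Optimal protocol]\label{thm:main}
Let $0\le\mu<\sigma$. The ladder is safe and has throughput $\hat X$. If feedback is binary, no safe protocol does better:
\[
X^*=\frac{1+K\mu}{1+K\sigma}.
\]
The ladder has a probation period, that is $T\ge1$, if and only if $\sigma<1-u$.
\end{thm}

The upper bound covers protocols that rotate among many identities, recall old ones, forgive complaints or keep unbounded memory. None of these devices raises throughput, and the next result shows that some of them lower it.

\begin{proposition}[Necessary structure]\label{prop:unique}
Let feedback be binary, let $0\le\mu<\sigma<1$, and suppose that $T$ is the only minimizer of $K_j$. Then every safe protocol with throughput $X^*$ has the following properties.
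\begin{enumerate}[label=(\roman*)]
\item Until the first complaint, all volume goes to the first identity. Afterwards, that identity receives none.
\item Given no complaint before period $t$, the expected volume in period $t$ is $\hat v_t$.
\item Given a first complaint in period $t$, the expected continuation throughput is $X^*$ if $t<T$, and $\mu/\sigma$ if $t\ge T$.
\end{enumerate}
\end{proposition}

\begin{corollary}[Cost of hidden ownership]\label{cor:cost}
Fix $\beta$ and $\varepsilon$. As $\sigma\to0$, uniformly over $0\le\mu<\sigma$,
\[
1-\hat X=(1+o(1))\,\frac{1-\delta}{\log(1/\delta)}\,(\sigma-\mu)\log\frac1\sigma .
\]
This equals $1-X^*$ for binary feedback and bounds it from above in general.
\end{corollary}

These three results are proved in Appendix~\ref{app:optimal}.

\begin{remark}
The best identity-based system loses $(\sigma-\mu)/\sigma$. Letting the market remember how the last identity left replaces the factor $1/\sigma$ by a multiple of $\log(1/\sigma)$. With $\mu=\sigma^2$ and $\sigma\to0$, for example, the best identity-based throughput tends to $0$ while $X^*$ tends to $1$.
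\end{remark}

\begin{remark}
Dismissal without a pause leaves a large operator with $\sigma\hat X$, and under the ladder its value never exceeds $u$. The difference is less than $\tau$, so dismissal alone cannot protect a job of full size. The protocol must shrink the job or threaten a pause. The ladder shrinks early jobs and postpones the pause to an age that an honest identity reaches only with probability $(1-\varepsilon)^T$.
\end{remark}

\begin{remark}
For $\mu>0$ and $1\le t<T$, recursion \eqref{eq:c} can be written as
\[
\hat v_t=(1-\lambda)\hat v_{t-1}+\lambda\,\frac{\sigma\hat X}{\mu},\qquad \lambda=\frac{(1-\beta)\mu}{\tau+(1-\beta)\mu}.
\]
This is the exponential updating that \citet{gatta} assume for the score. Here it is derived for the volume during probation, together with its rate.
\end{remark}

\subsection{Numerical Illustration}

Take $\varphi=0.06$, a theft payoff of $0.7$ and $\beta=0.95$, values used by \citet{gatta}. Let theft always draw a complaint, and let $\varepsilon=0.03$ and $\sigma=0.2$. Then $\mu\approx0.091$, $T=8$ and $K\approx2.50$. Volume rises from about $0.82$ to $0.87$ during probation and then jumps to $1$. The optimal throughput is about $0.82$, against $0.46$ for the best identity-based system.

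\section{Stakes, Approximate Incentives and the Cost of Identities}\label{sec:enforcement}

The results of this section are proved in Appendix~\ref{app:enforcement}.

\subsection{Staking and Slashing}

In the notation of \citet{gatta}, let $f$ be the fee, $\theta$ the share that can be stolen, $\kappa^S$ the stake per unit of volume, and $a$ its opportunity cost. The stake is slashed after a complaint. Theft always draws a complaint, and honest service does so with probability $\varepsilon\in(0,1)$. Thus $\varphi=f-(a+\varepsilon)\kappa^S$, and theft pays $\theta-\kappa^S$.

\begin{corollary}[Staking]\label{cor:stake}
Suppose $0<\varphi<\theta-\kappa^S$. Safe trade is possible if and only if $\varphi\ge(1-\delta)(\theta-\kappa^S)$. All demand can be served safely if and only if
\[
(1-\sigma\delta)\,\varphi\ \ge\ (1-\delta)(\theta-\kappa^S).
\]
\end{corollary}

\begin{remark}
As $\varepsilon\to0$, the first condition becomes $f-a\kappa^S\ge(1-\beta)(\theta-\kappa^S)$. In \citet{gatta}, this inequality determines the slope of temptation when scores update slowly. Here it separates the markets in which some protocol supports trade from those in which none does.
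\end{remark}

\subsection{Approximate Incentives}

The upper bound uses unlikely events, such as one operator owning every identity named so far. It nevertheless survives a small relaxation of the incentive constraints.

\begin{proposition}[Stability]\label{prop:approx}
Let feedback be binary and $0\le\mu<\sigma$. There is a function $\psi$, depending only on the parameters, with $\psi(\Gamma)\to0$ as $\Gamma\to0$ and with the following property. If an operator of share $\sigma$ can raise its ex ante income by at most $\Gamma$ through misconduct, then the throughput is at most $X^*+\psi(\Gamma)$.
\end{proposition}

\subsection{Purchased Identities}\label{sec:contest}

Now replace Assumption~\ref{ass:own} by a contest in the manner of \citet{tullock}. There are $N\ge2$ operators. Whenever the protocol calls for a fresh identity, each operator privately submits any mass of applicants, at unit cost $\kappa^R>0$. The identity is drawn from all applicants, or goes to a uniformly chosen operator if there are none.

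Let $\Pi$ be the expected discounted honest income of that identity. In the symmetric equilibrium of the one-shot contest, each operator spends $(N-1)\Pi/N^2$. By \emph{competitive honesty} we mean the profile in which operators spend this amount at every vacancy and always serve honestly.

\begin{proposition}[Purchased identities]\label{prop:contest}
In this game, call a protocol safe if competitive honesty is a Nash equilibrium. Then Theorem~\ref{thm:thresholds}(i)--(ii) and Theorem~\ref{thm:main} hold with $\sigma=1/N^2$, for every $\kappa^R>0$.
\end{proposition}

\begin{remark}
The price of an identity drops out, because operators buy more of them when they are cheaper. Two competing operators can serve all demand exactly when $\mu\ge1/4$. Throughput does not count the resources spent on applicants, and the proposition does not cover collusion in the contests.
\end{remark}

\section{Conclusion}

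In this model, reputation can sustain some trade when the honest margin covers the price of deterrence. It can sustain all trade when the margin still covers that price after being reduced by the share $\sigma$. Between these thresholds a score attached to each identity is not the best design, and for binary feedback the ladder is optimal.

We have not found the exact optimum between the thresholds when feedback has three or more values. The model also excludes concurrent jobs, forged feedback, entry fees and other variable transfers, messages from operators, and protocols that tolerate some misconduct by design. Each of these could move the frontier.

\begin{thebibliography}{99}
\bibitem[Abreu et al.(1990)]{aps} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.
\bibitem[Acharya et al.(2022)]{acharya} A. Acharya, E. Lipnowski and J. Ramos. Political accountability under moral hazard. Working paper, 2022.
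\bibitem[Andrews and Barron(2016)]{andrews} I. Andrews and D. Barron. The allocation of future business: Dynamic relational contracts with multiple agents. \emph{American Economic Review} 106, 2016.
\bibitem[Choly et al.(2026)]{choly} M. Choly, D. Dubynin, M. Valko, C. Sadova and V. Sumanov. Liquid reputation for a world of agents: Newcomer exploration, revocation, and the cost of re-entry. arXiv:2612.38047, 2026.
\bibitem[Dellarocas(2005)]{dellarocas} C. Dellarocas. Reputation mechanism design in online trading environments with pure moral hazard. \emph{Information Systems Research} 16, 2005.
\bibitem[Feldman et al.(2004)]{feldman} M. Feldman, K. Lai, I. Stoica and J. Chuang. Robust incentive techniques for peer-to-peer networks. \emph{ACM Conference on Electronic Commerce}, 2004.
\bibitem[Ferejohn(1986)]{ferejohn} J. Ferejohn. Incumbent performance and electoral control. \emph{Public Choice} 50, 1986.
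\bibitem[Friedman and Resnick(2001)]{fr} E. Friedman and P. Resnick. The social cost of cheap pseudonyms. \emph{Journal of Economics and Management Strategy} 10, 2001.
\bibitem[Fudenberg and Levine(1994)]{fl} D. Fudenberg and D. Levine. Efficiency and observability with long-run and short-run players. \emph{Journal of Economic Theory} 62, 1994.
\bibitem[Gatta et al.(2026)]{gatta} F. Gatta, M. Naviglio and F. Tarantelli. Tempting the agent: The economics of reputation without persistent identity in AI agent markets. arXiv:2609.02992, 2026.
\bibitem[Ghosh and Ray(1996)]{ghosh} P. Ghosh and D. Ray. Cooperation in community interaction without information flows. \emph{Review of Economic Studies} 63, 1996.
\bibitem[Green and Porter(1984)]{green} E. Green and R. Porter. Noncooperative collusion under imperfect price information. \emph{Econometrica} 52, 1984.
\bibitem[Kartik et al.(2025)]{kartik} N. Kartik, E. Lipnowski and H. Pei. Replacement and reputation. arXiv:2512.13351, 2025.
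\bibitem[Klein and Leffler(1981)]{klein} B. Klein and K. Leffler. The role of market forces in assuring contractual performance. \emph{Journal of Political Economy} 89, 1981.
\bibitem[Kranton(1996)]{kranton} R. Kranton. The formation of cooperative relationships. \emph{Journal of Law, Economics, and Organization} 12, 1996.
\bibitem[Li et al.(2013)]{li} H. Li, H. Zhang and C. Fine. Dynamic business share allocation in a supply chain with competing suppliers. \emph{Operations Research} 61, 2013.
\bibitem[Shapiro and Stiglitz(1984)]{ss} C. Shapiro and J. Stiglitz. Equilibrium unemployment as a worker discipline device. \emph{American Economic Review} 74, 1984.
\bibitem[Tullock(1980)]{tullock} G. Tullock. Efficient rent seeking. In \emph{Toward a Theory of the Rent-Seeking Society}. Texas A\&M University Press, 1980.
\bibitem[Watson(1999)]{watson} J. Watson. Starting small and renegotiation. \emph{Journal of Economic Theory} 85, 1999.
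\bibitem[Yang et al.(2026)]{yang} M. Yang, S. Fan, K. Yu, D. Wang, L. Sun, H. Peng, P. S. Yu and Z. Liu. Paying for honesty without knowing the truth: Reputation-penalty design for LLM marketplace agents. arXiv:2607.28330, 2026.
\end{thebibliography}

\appendix

\section{Symbols}\label{app:symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\beta$, $r$ & Discount factor, and $(1-\beta)/\beta$\\
$\sigma$ & Bound on one operator's share of fresh identities\\
$\varphi$, $g_b$, $p_b$ & Honest margin, gain from action $b$, feedback distribution under $b$\\
$P$, $\mu$ & Price of deterrence, and spare margin $1-P/\varphi$\\
$\varepsilon$, $\delta$ & Probability of a false flag, and $\beta(1-\varepsilon)$\\
$\tau$, $u$ & Loss that a flag must impose per unit of volume, and $\mu+\tau$\\
$X$, $X^*$, $\hat X$ & Throughput, its supremum over safe protocols, its value under the ladder\\
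$V$, $U$ & Continuation throughput, and the part due to an owner of all named identities\\
$K$, $T$, $D$ & Minimum of \eqref{eq:K}, length of probation, and $\sigma\hat X-\mu$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:discipline}}\label{app:discipline}

\begin{proof}[Proof of Lemma~\ref{lem:ic}]
Under honest play, the law of the future public history does not depend on ownership. The ownership of unnamed identities is independent of everything observed so far. So an operator of share $s$ that owns exactly $S$ among the named identities has honest continuation income $\varphi U^{S,s}/(1-\beta)$. Choosing $b$ once changes this by
\begin{equation}\label{eq:gain}
g_bv-\frac{\varphi}{r}\sum_y\big(p_0(y)-p_b(y)\big)U_y^{S,s}.
\end{equation}
By full support, every public history that a deviation can reach also has positive probability under honesty. Payoffs are bounded and discounted, so \eqref{eq:ic} implies safety by the one-shot deviation principle.

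Conversely, for $s<1$ every pair $(n,S)$ has positive probability, so a violation of \eqref{eq:ic} gives a profitable deviation. The inequality at $s=1$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $U^+=\max_yU_y$ and $U^-=\min_yU_y$. If $v>0$, then \eqref{eq:ic} says that $z(y)=\varphi(U^+-U_y)/(rv)$ is a deterrent. By \eqref{eq:price},
\[
U^+-\E_0U_y+r(U^+-U^-)\ \ge\ rv(1-\mu).
\]
This also holds if $v=0$. Multiplying by $\beta$ and substituting $\beta\,\E_0U_y=U-(1-\beta)v$ gives \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
\emph{Step 1: no trade if $\mu<0$.} Let $\bar U$ be the supremum of $U$ over the nodes of a safe protocol. By \eqref{eq:basic}, $0\le U_y\le\bar U$. So at every node, \eqref{eq:drift} and the definition of $U$ give
\[
U\le\bar U-(1-\beta)|\mu|v,\qquad U\le(1-\beta)v+\beta\bar U .
\]
Adding $|\mu|$ times the second inequality to the first yields $(1+|\mu|)U\le(1+\beta|\mu|)\bar U$. Hence $\bar U=0$. Since $U\ge\sigma V$, the throughput is $0$.

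For $\mu\ge0$, positive throughput follows from Step 4 if $\mu>0$. If $\mu=0$, it follows from the ladder, whose analysis in Appendix~\ref{app:optimal} does not use this theorem.

\emph{Step 2: a uniform loss if $0\le\mu<\sigma$.} Run a safe protocol, feeding it at each node a signal that maximizes $U_y$. Let $n_t$ be the resulting random nodes, and let $\E^+$ denote expectation for this process. Let $V^-(n)$ be $V_y(n)$ at a signal that minimizes $U_y(n)$. By \eqref{eq:basic} and \eqref{eq:drift},
\begin{equation}\label{eq:path}
\E^+U(n_{t+1})-\E^+U(n_t)\ \ge\ (1-\beta)\big(\E^+U^-(n_t)-\mu\big)\ \ge\ (1-\beta)\big(\sigma\,\E^+V^-(n_t)-\mu\big).
\end{equation}
Let $\alpha=\beta\min_yp_0(y)$. Under honest play, each prescribed signal has probability at least $\min_yp_0(y)$. Counting only the volume lost after period $t$ on the prescribed histories gives
\[
1-X\ \ge\ \alpha^{t+1}\,\E^+\big[1-V^-(n_t)\big].
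\]
Sum \eqref{eq:path} over $t<L$, where $L=\lceil2/((1-\beta)(\sigma-\mu))\rceil$. Since $0\le U\le1$,
\[
1\ \ge\ (1-\beta)L\big(\sigma-\mu-\sigma\alpha^{-L}(1-X)\big).
\]
Thus $1-X\ge\alpha^L(\sigma-\mu)/(2\sigma)$. This bound does not depend on the protocol, so $X^*<1$.

\emph{Step 3: the identity-based bound.} Let $\mu\ge0$. Discarding the current identity gives the operator of share $\sigma$ the value $\sigma X$. Safety therefore requires $U_y\ge\sigma X$ at all nodes and for all $y$. By the first inequality in \eqref{eq:path}, $\E^+U(n_t)$ grows by at least $(1-\beta)(\sigma X-\mu)$ per period. It is bounded, so $\sigma X\le\mu$.

\emph{Step 4: attainment.} Let $\mu\ge0$. Keep each fresh identity at volume $0$, ignoring its feedback, and activate it at the start of each period with a constant probability. Once active, it receives volume $1$ until it is flagged, and it is then replaced. As the activation probability goes from $0$ to $1$, the throughput moves continuously from $0$ to $1$. Choose it so that $X=\min\{1,\mu/\sigma\}$.

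At an active node, $U_B^{S,s}=sX$ and $U_G^{S,s}=(1-\beta+\beta\varepsilon sX)/(1-\delta)$. By \eqref{eq:constants}, the difference is $\tau(1-sX)/(1-\mu)$. This is at least $\tau$ because $sX\le\mu$. At a waiting node, both sides of \eqref{eq:ic} vanish. Finally, the continuation throughput after any feedback is at least $X$. So $U_y^{S,s}\ge sX$ for the owner of the current identity, and discarding never pays.
\end{proof}

\subsection{Proofs of Section~\ref{sec:optimal}}\label{app:optimal}

We reduce the design problem to a linear program along the history without complaints, and solve that program by exhibiting its multipliers. For bounded real sequences $x$ and $\ell$, put
\[
R_t=\ell_t+\tau x_t-u(1-\beta)\sum_{j>t}\beta^{j-t-1}x_j,\qquad
C=(1-\delta)\sum_{t\ge0}\delta^t(x_t+K_0\ell_t).
\]

\begin{lemma}\label{lem:lp}
\begin{enumerate}[label=(\alph*)]
\item For each $j\ge0$, the sequences $x_t=c_{j-t}\one_{t<j}$ and $\ell_t=\one_{t\ge j}$ give $R_t=1$ for all $t$, and $C=K_j$.
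\item There are $\rho_t\in(0,K_0]$ and $\eta_t\ge0$, with $(1-\delta)\sum_t\delta^t\rho_t=K$, such that for all bounded $x$ and $\ell$,
\begin{equation}\label{eq:dual}
C=(1-\delta)\sum_{t\ge0}\delta^t\big[\rho_tR_t+(K_0-\rho_t)\ell_t+\eta_tx_t\big].
\end{equation}
\item We have $\rho_t<K_0$ for $t<T$. If $T$ is the only minimizer, then $\eta_t>0$ for $t\ge T$. Also, $T\ge1$ if and only if $1/\tau<K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta_0=0$ and $\zeta_k=(1-\beta)c_k+\beta\zeta_{k-1}$. We claim that $\tau c_k=1+u\zeta_{k-1}$. This holds for $k=1$. If it holds for $k$, then $u=\mu+\tau$ gives
\[
1+u\zeta_k=1+u(1-\beta)c_k+\beta(\tau c_k-1)=\tau c_k+(1-\beta)(1+\mu c_k)=\tau c_{k+1}.
\]
For $t<j$ we obtain $R_t=\tau c_{j-t}-u\zeta_{j-t-1}=1$. For $t\ge j$ we have $R_t=\ell_t=1$. Unrolling \eqref{eq:K} gives $C=K_j$.

(b) and (c). Starting from $H_0=0$, define
\[
\tilde\rho_t=\frac{1+u(1-\beta)H_t/\delta}{\tau},\qquad
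\rho_t=\min\{K_0,\tilde\rho_t\},\qquad
\eta_t=\tau(\tilde\rho_t-\rho_t),\qquad
H_{t+1}=\frac\beta\delta H_t+\rho_t .
\]
Then $\delta^{t-1}H_t=\sum_{j<t}\beta^{t-1-j}\delta^j\rho_j$. The double series $\sum_j\delta^j\rho_jR_j$ converges absolutely, and the coefficient of $x_t$ in it is
\[
\delta^t\big[\tau\rho_t-u(1-\beta)H_t/\delta\big]=\delta^t(1-\eta_t).
\]
This proves \eqref{eq:dual}.

Since $\beta>\delta$, $u>0$ and $\rho_t>0$, the sequence $\tilde\rho_t$ increases strictly to infinity. Let $T'$ be the first $t$ with $\tilde\rho_t\ge K_0$. For $t<T'$ we have $\rho_t<K_0$ and $\eta_t=0$. For $t\ge T'$ we have $\rho_t=K_0$, and $\eta_t>0$ if $t>T'$. Put $K'=(1-\delta)\sum_t\delta^t\rho_t$. Applying \eqref{eq:dual} to the sequences in (a) gives
\[
K_j=K'+(1-\delta)\Big[\sum_{t\ge j}\delta^t(K_0-\rho_t)+\sum_{t<j}\delta^t\eta_tc_{j-t}\Big].
\]
The bracket is nonnegative. It is positive for $j<T'$ and zero for $j=T'$. Hence $K=K'$ and $T=T'$. If $\eta_T=0$, the bracket also vanishes at $j=T+1$, so the minimizer is not unique. Finally, $T\ge1$ if and only if $\tilde\rho_0=1/\tau<K_0$.
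\end{proof}

Two identities connect the lemma to protocols. Take sequences $v_t,w_t\in[0,1]$ and a reference number $Z$. We will read $v_t$ as the volume after $t$ periods without a flag, and $w_t$ as the continuation throughput if a flag then occurs. Put
\[
x_t=1-v_t,\qquad \ell_t=\sigma(Z-w_t),\qquad Q_t=u(1-\beta)\sum_{j\ge t}\beta^{j-t}v_j .
\]
Using $1-\delta=1-\beta+\beta\varepsilon$, $(1-\beta)K_0=\beta\varepsilon/\sigma$ and $u=\mu+\tau$, direct substitution gives
\begin{align}
\sum_{t\ge0}\delta^t\big[(1-\beta)v_t+\beta\varepsilon w_t\big]&=Z+\frac{1-\beta}{1-\delta}\,(1-Z-C),\label{eq:I1}\\
Q_{t+1}-\sigma w_t-\tau v_t&=R_t-(\sigma Z-\mu).\label{eq:I2}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Throughput of the ladder.} Take $Z=\hat X$ and $v_t=\hat v_t$. Take $w_t=\hat X$ for $t<T$ and $w_t=\mu/\sigma$ for $t\ge T$. Then $(x,\ell)$ is $D$ times the pair in Lemma~\ref{lem:lp}(a) with $j=T$. So $R_t=D$ and $C=KD=1-\hat X$. The throughput $X$ of the ladder solves
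\[
X=\sum_t\delta^t\big[(1-\beta)\hat v_t+\beta\varepsilon w_tX/\hat X\big].
\]
The right side is affine in $X$, with slope at most $\beta\varepsilon/(1-\delta)<1$. By \eqref{eq:I1}, $\hat X$ is a solution. Hence $X=\hat X$, and $w_t$ is the continuation throughput after a flag at age $t$.

\emph{Safety of the ladder.} Dismissed identities receive nothing, so only the current identity matters. Let $W_t(s)$ be the value of an operator of share $s$ that owns it at age $t$. This is the unique bounded solution of
\[
W_t(s)=(1-\beta)\hat v_t+\delta W_{t+1}(s)+\beta\varepsilon sw_t ,
\]
and it is affine in $s$. By \eqref{eq:icflag}, it suffices to show that
\begin{equation}\label{eq:need}
W_{t+1}(s)-sw_t\ge\tau\hat v_t
\end{equation}
at $s=\sigma$ and at $s=0$.

By \eqref{eq:I2}, $Q_{t+1}=\sigma w_t+\tau\hat v_t$. With \eqref{eq:constants}, this gives
\[
Q_t=(1-\beta-\beta\varepsilon\tau)\hat v_t+\beta Q_{t+1}=(1-\beta)\hat v_t+\delta Q_{t+1}+\beta\varepsilon\sigma w_t .
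\]
So $W_t(\sigma)=Q_t$, and \eqref{eq:need} holds with equality at $s=\sigma$. Since the volumes are nondecreasing and $0\le\mu<1$,
\[
W_{t+1}(0)\ \ge\ \frac{1-\beta}{1-\delta}\,\hat v_t=\frac{\tau\hat v_t}{1-\mu}\ \ge\ \tau\hat v_t .
\]
During a pause, the protocol names the dismissed identity with volume $0$ and ignores feedback, so both sides of \eqref{eq:ic} vanish. The ladder is therefore safe.

\emph{Upper bound.} Let feedback be binary and fix a safe protocol. Let $Z$ be the supremum of $V$ over its nodes. Fix a node $n_0$. Let $n_t$ be the random node reached $t$ periods later, conditional on no complaint in between. Define
\[
v_t=\E\,v(n_t),\qquad w_t=\E\,V_B(n_t),\qquad U_t=\E\,U(n_t).
\]
Then $x_t\ge0$, and $\ell_t\ge0$ by \eqref{eq:basic}. A complaint has probability $\varepsilon$ at every node, so $V(n_0)$ equals the left side of \eqref{eq:I1}.

At every node, \eqref{eq:icflag} and \eqref{eq:constants} give
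\[
U=(1-\beta)v+\delta U_G+\beta\varepsilon U_B\ \le\ (1-\beta)uv+\beta U_G .
\]
By \eqref{eq:basic}, $U_t\le(1-\beta)uv_t+\beta U_{t+1}$. Iterating, and using that $U$ is bounded, gives $U_t\le Q_t$. Therefore
\begin{equation}\label{eq:chain}
\sigma w_t+\tau v_t\ \le\ \E\,U_B(n_t)+\tau v_t\ \le\ \E\,U_G(n_t)\ \le\ U_{t+1}\ \le\ Q_{t+1}.
\end{equation}
By \eqref{eq:I2}, $R_t\ge\sigma Z-\mu$ for all $t$. By \eqref{eq:dual}, $C\ge K(\sigma Z-\mu)$. Now \eqref{eq:I1} gives
\[
V(n_0)\ \le\ Z+\frac{1-\beta}{1-\delta}\big(1-Z-K(\sigma Z-\mu)\big).
\]
Taking the supremum over $n_0$ shows that $1-Z-K(\sigma Z-\mu)\ge0$, that is, $Z\le\hat X$. The throughput is an average of $V$ over the initial nodes, so it is at most $\hat X$.

\emph{Probation.} By Lemma~\ref{lem:lp}(c), $T\ge1$ if and only if $1/\tau<K_0$. By \eqref{eq:constants}, this is equivalent to $\sigma<1-u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
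If the throughput is $\hat X$, then in the preceding argument $Z=\hat X$, and $V(n_0)=\hat X$ at every initial node. For such a node, \eqref{eq:I1} gives $C=KD$. By \eqref{eq:dual} and Lemma~\ref{lem:lp}(c), we have $R_t=D$ for all $t$, $\ell_t=0$ for $t<T$, and $x_t=0$ for $t\ge T$. These equations give $\ell_t=D$ for $t\ge T$, and they determine $x_{T-1},\dots,x_0$ in turn. The ladder satisfies the same equations, which proves (ii) and (iii).

Since $R_t=D$, every inequality in \eqref{eq:chain} is an equality. The slack in the first is $1-\sigma$ times the expected discounted volume that identities already named receive after the complaint. The slack in the third is $1-\sigma$ times the expected discounted volume of an identity first named at $n_{t+1}$. As $\sigma<1$, both volumes vanish. This proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
By \eqref{eq:constants}, $c_1$ is bounded as $\sigma\to0$, and
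\[
c_{j+1}-c_j=\frac{(1-\delta)(1+\mu c_j)}{1-\mu}.
\]
Hence $c_j\ge(1-\delta)(j-1)$ for all $j$. For $j=O(\log(1/\sigma))$ we have $\mu j^2\to0$, and so $c_j=(1-\delta)j+O(1)$. Now
\[
K_j=\delta^jK_0+(1-\delta)\sum_{t<j}\delta^tc_{j-t}.
\]
It follows that $K_j\ge\delta^jK_0+(1-\delta)j-O(1)$ for all $j$, with equality up to $O(1)$ when $j=O(\log(1/\sigma))$. Since $K_0$ is a constant multiple of $1/\sigma$, the expression $\delta^jK_0+(1-\delta)j$ is minimized at $j=\log(1/\sigma)/\log(1/\delta)+O(1)$. Therefore
\[
K=\frac{1-\delta}{\log(1/\delta)}\log\frac1\sigma+O(1).
\]
Substituting into $1-\hat X=K(\sigma-\mu)/(1+K\sigma)$ completes the proof.
\end{proof}

\subsection{Proofs of Section~\ref{sec:enforcement}}\label{app:enforcement}

\begin{proof}[Proof of Corollary~\ref{cor:stake}]
Here $h=(\theta-\kappa^S-\varphi)/(1-\varepsilon)$, so $P=(1-\delta)(\theta-\kappa^S-\varphi)/\delta$. For any $s$, the inequality $\mu\ge s$ reads $(1-s)\varphi\ge P$. This rearranges to $(1-s\delta)\varphi\ge(1-\delta)(\theta-\kappa^S)$. Take $s=0$ and $s=\sigma$, and apply Theorem~\ref{thm:thresholds}.
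\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $\xi(n)=(\tau v-U_G+U_B)^+$, which is at most $1+\tau$. Let $\bar\xi_t$ be its expectation at the node of period $t$ under honest play. Choose an action $b$ with $g_b=h\gamma$, where $\gamma=p_b(B)-\varepsilon>0$.

Suppose the operator plays $b$ in period $t$ only, and only if it owns all named identities and $\xi>0$. It owns them all with probability at least $\sigma^{t+1}$, whatever the node. By \eqref{eq:gain},
\[
\sigma^{t+1}\beta^t(\varphi\gamma/r)\,\bar\xi_t\ \le\ \Gamma .
\]
So $\bar\xi_t\le M_t\Gamma$, with constants $M_t$ that do not depend on the protocol.

Repeat the upper-bound argument from a node $n_0$, now with $Z=\hat X$, and put $\xi_t=\E\,\xi(n_t)$. Using $U_B\le U_G-\tau v+\xi$ in place of \eqref{eq:icflag} gives
\[
D-R_t\ \le\ \sum_{j\ge t}\beta^{j-t}\xi_j .
\]
Also $-\ell_t\le\sigma(w_t-\hat X)^+$. Combine \eqref{eq:I1} and \eqref{eq:dual}, and use $\sum_{t\le j}\delta^t\beta^{j-t}\le\beta^j/\varepsilon$. This gives
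\[
\big(V(n_0)-\hat X\big)^+\ \le\ \frac\beta\sigma\sum_j\beta^j\xi_j+\beta\varepsilon\sum_t\delta^t(w_t-\hat X)^+ .
\]
By Jensen's inequality, the last term is at most the expected discounted value of $(V-\hat X)^+$ at the node that follows the first complaint.

Iterate this inequality from the initial node over successive complaints. Each period is the starting point of at most one iteration, and the remainder vanishes by discounting. Conditioning on $j$ periods without a complaint raises a nonnegative expectation by a factor of at most $(1-\varepsilon)^{-j}$. Hence
\[
X-\hat X\ \le\ \psi(\Gamma):=\frac\beta\sigma\sum_{t,j\ge0}\beta^{t+j}\min\big\{1+\tau,\ (1-\varepsilon)^{-j}M_{t+j}\Gamma\big\}.
\]
By dominated convergence, $\psi(\Gamma)\to0$ as $\Gamma\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contest}]
Let $\Pi>0$. The rivals spend $E=(N-1)^2\Pi/N^2$ in total, so spending $e$ yields $\Pi e/(e+E)-e$. This concave function is maximized at $e=(N-1)\Pi/N^2$, with value $\Pi/N^2$. If $\Pi=0$, spending nothing is optimal and the same formula holds.

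Under competitive honesty, an operator thus receives all the income of the identities it owns. From each future identity it receives, in expectation and net of spending, the fraction $1/N^2$ of the income. Its continuation payoff is therefore $\varphi U^{S,s}/(1-\beta)$ with $s=1/N^2$.

Spending does not affect the public history, and winning a contest adds exactly $\Pi$ to this payoff. So no one-shot change of spending is profitable. Period payoffs are bounded above and the continuation payoffs are bounded, so the one-shot deviation principle applies. Every ownership set $S$ has positive probability at every node. Hence competitive honesty is a Nash equilibrium if and only if \eqref{eq:ic} holds for $s=1/N^2$ and all $S\ni i$.

The upper bounds in the two theorems use \eqref{eq:ic} only at $s=\sigma$, and the protocols constructed there satisfy it at $s=\sigma$. Both proofs therefore apply with $\sigma=1/N^2$.
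\end{proof}

\end{document}
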